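# Hiding the Stack Access Pattern: Nearly Tight Leakage Bounds for Online, Heap-Free Recursion

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stack access pattern of a recursive program records when it pushes and pops its call stack. Stack-aware hyperproperties make it possible to check whether this pattern reveals secrets. We ask whether such a leak can be removed. We consider implementations that process an execution of at most $n$ steps online and must give back one secret bit per call at the matching return. They have one stack, $s\le n^{1-\varepsilon}$ bits of private memory, and no heap. They may make dummy calls, wait, re-encode data and toss coins, and the attacker sees only the pattern. We prove that if the program has branching recursion, then every such implementation running in quasi-polynomial time leaks $n^{1-o(1)}/s$ bits. Caching the top of the stack leaks $O(n/s)$ bits in linear time once $s$ is at least logarithmic, so the bound is optimal up to a factor $n^{o(1)}$. For programs given by control-flow graphs, this yields a dichotomy. Linear recursion can be hidden perfectly in polynomial time, and every other program is subject to the lower bound.

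## 1 Introduction

An attacker who watches the stack size of a recursive program learns when procedures are called and when they return. Bajwa, Zhang, Chadha and Viswanathan [2] call this information the *stack access pattern*. They show that hyperproperties relating executions with a common pattern can be model checked on pushdown systems, the standard model of recursive programs without a heap. In particular, one can decide whether a program keeps its secrets from such an attacker.

Suppose that the check fails. For loops and conditionals, the usual remedy is to add dummy work until the control flow no longer depends on the secret [13]. Decoy calls have been suggested as the analogous remedy for recursion [4]. In this paper, we determine how much can be achieved by this or any other online method that stays within the heap-free model.

**Our contributions.** We model a repaired program as a randomized machine with one stack and $s$ bits of private memory. It receives an execution of at most $n$ steps, one transition at a time. Each call carries a secret bit, which must be output at the matching return. The attacker sees the machine's stack access pattern. The attacker does not see the contents of the stack, or the times at which the machine reads and outputs.

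Call a program *branching* if an activation can contain two disjoint activations of the same kind, as in a traversal of a binary tree. Our main result (Theorem 3) concerns branching programs, memory $s\le n^{1-\varepsilon}$, and running times up to a bound that exceeds every quasi-polynomial. It gives a distribution on inputs that encodes a secret of $n^{1-o(1)}/s$ bits, and one attack that extracts almost all of these bits from every correct implementation.

A simple cache leaks $O(n/s)$ bits in linear time (Theorem 1). So, within quasi-polynomial time, dummy calls, delays, encodings and randomness together improve on caching by at most a factor $n^{o(1)}$.

Some restriction on time is necessary, since time $n2^{O(n/s)}$ suffices for zero leakage (Theorem 1). For deterministic implementations and $\sqrt n\le s\le n^{1-\varepsilon}$, this exponent is optimal (Theorem 4). Some restriction on the program is necessary too. A program given by control-flow graphs is either branching or can be hidden perfectly in polynomial time (Corollary 2).

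**Related work.** Model checking HyperLTL is undecidable for pushdown systems [16]. Decidable variants that synchronize stacks are studied in [2,7,11]. These works concern the detection of leaks.

The removal of access-pattern leaks goes back to oblivious Turing machines [15] and oblivious RAM [6]. With random-access memory, a stack can be simulated obliviously with logarithmic overhead [18]. Jacob, Larsen and Nielsen [10], building on [12], proved that this is optimal. Hubáček et al. [9] obtained the logarithmic lower bound even when the attacker cannot tell which accesses belong to which operation. Their attacker is the closest to ours. On one oblivious single-head tape, the simulation of a stack takes quadratic time [17]. In all these models, polynomial time is enough to hide everything. We know of no earlier lower bound of our kind for a storage that is itself a stack.

If the whole call tree is known in advance, it can be embedded in a fixed universal tree of polynomial size [5,8]. Our lower bound therefore has to exploit the online requirement.

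We borrow three ideas. Lemma 1 is an information transfer argument in the style of [9,12,14]. Lemma 2 is the observation behind the "big jump" attack on order-preserving encryption [3]. The choice of a window in Lemma 3 is a standard regularity argument, similar to the one for words in [1].

## 2 Motivation

The following procedures read and write on secret channels. Only their stack access patterns are visible.

```
list():  x := read();  if read() then { list() };          write(x)
tree():  x := read();  if read() then { tree(); tree() };  write(x)
```

*Example 1.* The pattern of `list` reveals the depth of the recursion. To hide it, we always descend to the maximum depth, using dummy frames once the real recursion has stopped.

*Example 2.* For `tree`, consider a fixed pattern into which the real calls are placed. When a call is placed, its future is unknown. If it lasts long, nearly the whole execution must fit inside it. If it returns at once, nearly the whole execution must fit after it. Reserving room for both outcomes doubles the pattern at each call.

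**Why randomness is the difficulty.** Example 2 says little about randomized implementations, which can place a real call at a secret position among many decoys. Nor is it enough for the attacker to search the observed tree for the real one, since a tree of polynomial size can contain all candidates.

Our attack uses durations. Given a time $t$, consider the cells that are pushed after $t$ and stay on the stack for long, and record the orders of magnitude of their distances from $t$. Real frames that stay force certain magnitudes to occur. Real frames that are popped exclude other magnitudes, because all decoys above them are popped too. We write the secret into this set of magnitudes by choosing $t$ *after* the implementation has committed to its timing. The choice is made by popping down to the frames pushed at time $t$. Finally, we chain many such choices so that each of these times can be found cheaply from the next.

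## 3 Programs, Implementations and Leakage

Logarithms are binary, and $[m]=\{1,\dots,m\}$. *Distance* between distributions means total variation distance. We use Pinsker's inequality in the form that the distance is at most the square root of the relative entropy.

### 3.1 Pushdown Systems

As in [2], a *pushdown system* $\mathcal P$ has finitely many control states and stack symbols. Each transition is internal, a call that pushes one symbol, or a return that pops one. We also fix a set of final states. An *execution* is a finite sequence of transitions leading from the initial state with empty stack to a final state with empty stack.

An *activation* is the part of an execution strictly between a call and its matching return. Its *type* is the pair of control states in which it starts and ends. Replacing an activation by another of the same type gives an execution again.

**Definition 1.** $\mathcal P$ is *branching* if, in some execution, an activation contains two activations of its own type, the first of which returns before the second is called.

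A *flow program* is a finite set of procedures, one of them the main procedure. Each has a finite control-flow graph with one entry and one exit, whose edges are internal steps or procedure calls. Every path is possible, so all branch conditions are treated as secret. A flow program is a pushdown system that pushes return addresses. We assume that every edge occurs in some execution.

A flow program is *linear* if no entry-to-exit path of a procedure $f$ makes two calls into the strongly connected component of $f$ in the call graph. This can be checked in polynomial time by graph reachability. A flow program that is not linear is branching, because each of the two calls can be made to lead to an activation of $f$.

### 3.2 Implementations

An *input* is an execution in which each call carries a bit, its *payload*. The *answer* to a return is the payload of the matching call.

**Definition 2.** An *$(n,s,T)$-implementation* of $\mathcal P$ is a machine with a private state of $s\ge1$ bits, an initially empty stack of cells over an arbitrary alphabet, and a random string $\omega$. On an input of at most $n$ transitions, it performs steps $0,\dots,T-1$. In each step it does one of the following:

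- pushes a cell;
- pops a cell from the nonempty stack;
- *fetches* the next transition with its payload, or an end marker if none is left;
- outputs a bit, or idles.

The action is an arbitrary function of $\omega$, the step number and the state. The new state may also depend on what was popped or fetched.

A run is *correct* if it fetches the whole input and the end marker, and its outputs are exactly the answers, each given between the fetch of its return and the next fetch. The *error* is the largest probability of an incorrect run, over all inputs. An implementation is *deterministic* if it ignores $\omega$ and is always correct.

**Definition 3.** The *pattern* $\rho\in\{\mathsf{call},\mathsf{ret},\mathsf{int}\}^T$ of a run records which steps push, which pop, and which do neither. The *leakage* of an implementation is the maximum of the mutual information $I(X;\rho)$ over all random inputs $X$ independent of $\omega$.

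By *time $t$* we mean the moment just before step $t$. The pattern determines which pushed cells are on the stack at each time.

## 4 Reducing the Leakage

We begin with the upper bounds. The constructions can store the stack symbols of $\mathcal P$ along with the payloads.

**Theorem 1.** *For every pushdown system there is a constant $c$ such that, for $c\log n\le s\le n$, there are deterministic $(n,s,T)$-implementations with*

1. *$T=O(n)$ and leakage $O(n/s)$;*
2. *$T=n2^{O(n/s)}$ and leakage $0$.*

*Proof.* (1) Choose $b=\Theta(s)$ so that $3b$ frames and a few counters fit in the private state. Keep the topmost frames of the execution there, in a cache, and the others on the stack. Process the input in epochs of $b$ transitions, each taking $2b$ internal steps.

After an epoch, if the cache has more than $2b$ frames, *spill* the $b$ oldest onto the stack. If it has fewer than $b$ and the stack is nonempty, *load* $b$ frames. Otherwise idle for $b$ steps. Each epoch then starts with at most $2b$ cached frames, and with at least $b$ unless the stack is empty. So all its returns can be answered. There are $m=\lceil (n+1)/b\rceil$ epochs, and hence at most $3^m$ patterns.

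(2) The spills and loads form a well-matched sequence with at most $m$ spills. Let $U_0$ be empty and
$$U_{j}=\mathsf{call}\;U_{j-1}\;\mathsf{ret}\;U_{j-1}.$$
Follow $U_m$, with each symbol standing for $b$ steps. Before each symbol and at the end, allow $O(n)$ internal steps to run epochs until a spill or load is due. At $\mathsf{call}$, spill if a spill is due, and otherwise push dummy cells. At $\mathsf{ret}$, load if the popped cells are real.

By induction, $U_j$ serves any well-matched sequence of at most $j$ spills that is followed by a load or by the end of the input. Indeed, an empty sequence uses only dummies. A nonempty one has the form "spill, $x$, load, $x'$", and the two copies of $U_{j-1}$ serve $x$ and $x'$. The pattern does not depend on the input. ∎

**Theorem 2.** *Every linear flow program has deterministic implementations with $s=O(\log n)$, $T=n^{O(1)}$ and leakage $0$.*

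*Proof.* The *height* of a procedure is the largest number of strongly connected components on a path from it in the call graph. Let $W_0$ be empty and
$$W_h=(\mathsf{call}\;W_{h-1}^{\,n})^n\,(W_{h-1}^{\,n}\;\mathsf{ret})^n .$$
Allow $O(n)$ internal steps around every symbol for fetching and answering. We claim that $W_h$ can serve a call to a procedure of height at most $h$, up to and including its return.

By linearity, the calls into that procedure's component form one nested chain. Assign them in order to the displayed $\mathsf{call}$ symbols. Once the innermost return of the chain is pending, push dummies at the remaining ones. The displayed $\mathsf{ret}$ symbols pop the dummies and then the chain. Between two consecutive calls or returns of the chain there are at most $n$ calls to procedures of smaller height, and the copies of $W_{h-1}$ serve them. Unused copies push and pop only dummies. This proves the claim.

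Apply the claim to a fictitious call of the main procedure. Its height is a constant, so the pattern has polynomial length and a constant number of counters suffices. ∎

## 5 Lower Bound

Let
$$T^*(n)=2^{2^{2^{(\log\log n)^{1/12}}}} .$$
For every constant $c$, this function eventually exceeds $2^{(\log n)^c}$. Throughout this section, $\mathcal P$ is a fixed branching pushdown system, $\varepsilon>0$ is fixed, and $s\le n^{1-\varepsilon}$. Asymptotic notation refers to $n\to\infty$ and is uniform over implementations.

**Theorem 3.** *Let $\mathcal P$ be branching and $s\le n^{1-\varepsilon}$. There are a number $\kappa\ge n^{1-o(1)}/s$, a jointly distributed input $X$ and uniform secret $\sigma\in\{0,1\}^\kappa$, and for each pattern $\rho$ a set $\mathrm{List}(\rho)$ of $2^{o(\kappa)}$ strings, with the following property. For every $(n,s,T)$-implementation with $T\le T^*(n)$,*
$$\Pr[\text{the run on }X\text{ is correct and }\sigma\notin\mathrm{List}(\rho)]=o(1).$$

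**Corollary 1.** *Under these hypotheses, an implementation with error at most $1/2$ has leakage at least $n^{1-o(1)}/s$. If its error is $o(1)$, there are two inputs of equal length whose pattern distributions are at distance $1-o(1)$.*

*Proof.* The secret is in the list with probability at least $1/2-o(1)$, so $H(\sigma\mid\rho)\le(1/2+o(1))\kappa$. The pattern depends on $\sigma$ only through $X$. Hence $I(X;\rho)\ge I(\sigma;\rho)\ge(1/2-o(1))\kappa$.

For the second claim, draw $X'$ as a conditionally independent copy of $X$ given its length, and let $\rho'$ be the pattern of a fresh run on $X'$. Summing over the possible lengths gives $\Pr[\sigma\in\mathrm{List}(\rho')]\le(n+1)2^{o(\kappa)-\kappa}=o(1)$. Since $\Pr[\sigma\in\mathrm{List}(\rho)]=1-o(1)$, some value of $(\sigma,X,X')$ gives the required test. ∎

Together with Theorem 2, this gives the dichotomy.

**Corollary 2.** *For a flow program, consider implementations with polylogarithmic private memory, quasi-polynomial time and error at most $1/2$. If the program is linear, leakage $0$ is achievable, even deterministically in polynomial time. Otherwise, all such implementations leak at least $n^{1-o(1)}$ bits.*

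Without randomness, a stronger bound on the time holds. It is proved in Appendix D.

**Theorem 4.** *If $\mathcal P$ is branching and $s\le n^{1-\varepsilon}$, every deterministic $(n,s,T)$-implementation with leakage $0$ has $\log T=\Omega(\min\{n/s,\sqrt n\})$.*

The rest of this section proves Theorem 3.

### 5.1 Items and Witnesses

We first replace the program by an abstract stack of items, each too large for the private memory. Let $M$ be an integer with $T+n+2\le2^M$, and let $K=s+5M$.

Definition 1 gives an execution $u\,g_1g_0g_2g_0'g_3\,v$ in which $g_0$, $g_0'$ and $g_1g_0g_2g_0'g_3$ are activations of one type. The last transition of $g_1$ is a call, matched by the first transition of $g_2$. For well-matched words over $\{\mathsf{push},\mathsf{pop}\}$, define
$$\varphi(\text{empty word})=g_0,\qquad \varphi(\mathsf{push}\;x\;\mathsf{pop}\;x')=g_1\varphi(x)g_2\varphi(x')g_3 .$$
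Then $u\varphi(x)v$ is an execution of length $O(|x|+1)$. It can be produced from left to right. Each $\mathsf{push}$ contributes $g_1$. Each $\mathsf{pop}$ contributes $g_0g_3^{\,j}g_2$, where $j$ is the number of pairs nested directly inside the pair being closed. A final suffix completes the execution.

An *item sequence* is a well-matched sequence of pushes and pops of *items*. Each item has a payload of $K$ independent uniform bits. We encode an item sequence as an input by repeating each operation $K$ times and applying $\varphi$. An item's payload is placed on the last calls of its $K$ copies of $g_1$, and all other calls carry $0$. We only use item sequences whose encodings have at most $n$ transitions.

The *phase* of an item operation starts with the step that fetches its first transition. It ends just before the step that fetches what follows its last transition. If a run omits some fetches, we pretend that they occur at steps $T,T+1,\dots$. Thus phases are always nonempty consecutive intervals in $[0,2^M)$. The steps and the *duration* of a part of an item sequence are those of its phases.

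A *schedule* is a choice of $\omega$ and of payloads for the first, second, and subsequent items pushed. The online requirement has the following consequence.

> **Causality.** For a fixed schedule, the phases of the first $\nu$ item operations depend only on those $\nu$ operations.

A *witness* of an item is a cell that the implementation pushes during the item's push phase and pops during its pop phase.

**Lemma 1.** *For any item sequence and any item in it, the probability that the run is correct and the item has no witness is at most $2^{-2M}$.*

Without a witness, the payload would have to pass through the private state and a few counters. The full proof is in Appendix A. We also need a counting fact.

**Lemma 2.** *Let $w_1,\dots,w_p$ be positive integers with sum at most $W$. At most $2\log W+1$ indices $b$ satisfy $w_{b+1}+\dots+w_p<2w_b$. The same bound holds for $w_1+\dots+w_{b-1}<2w_b$.*

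*Proof.* At each such index $b<p$, the suffix sum from $b$ exceeds $3/2$ times the suffix sum from $b+1$. The suffix sums lie in $[1,W]$. The second statement is symmetric. ∎

From now on we use these parameters:
$$\ell=\lceil(\log\log n)^{1/12}\rceil+1,\quad \Lambda=2^\ell,\quad M=2^\Lambda,\quad B=M^3,\quad k=\Lambda^2,$$
$$m=\Lambda^4,\quad R=4km,\quad L=\ell^{10},\quad J=R^{L+1},\quad D=2J+3 .$$
For large $n$, the bound $T\le T^*(n)$ gives $T+n+2\le 2^M$. Since $\log D=O(\ell^{11})$, which is both $o(\log\log n)$ and $o(\Lambda)$, we have
$$M=n^{o(1)},\qquad D=M^{o(1)},\qquad (B+2)^{D+1}=n^{o(1)}. \tag{1}$$
Naming a step costs $M$ bits, while naming the order of magnitude of a duration costs about $\Lambda$ bits. We shall obtain $k=\Lambda^2$ secret bits for every two magnitudes named and $o(k)$ further bits.

### 5.2 A Code That Survives Stretching

A *ruler* is a sequence of integers $0\le r_0<r_1<\dots<r_J\le M$. Its *slot* $j\in[J]$ is the interval $[r_{j-1},r_j]$. A set $Y\subseteq\{0,\dots,M\}$ *displays* $S\subseteq[J]$ if it meets every slot in $S$ and has no point strictly between two consecutive slots of $S$.

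The implementation will control the ruler and the points inside the slots. The next lemma says that this is not enough to conceal a suitably encoded message.

**Lemma 3.** *There are jointly distributed $\sigma$ and $S$, with $\sigma$ uniform in $\{0,1\}^k$ and $S\subseteq[J]$ of size $3k$, and sets $\mathcal L(Y)\subseteq\{0,1\}^k$ of size $2^{o(k)}$, with the following property. For every fixed ruler, with probability $1-o(1)$, every $Y$ that displays $S$ has $\sigma\in\mathcal L(Y)$.*

*Proof (Sketch).* A bit is encoded by three slots, with the middle one close to the first or to the last. To tell the slots apart, the decoder needs for each slot a threshold between its width and the following gap. We place all slots in a window of random scale, in which one threshold works for nearly all of them. The full proof is in Appendix B. ∎

### 5.3 Gadgets

We define random sequences of item operations, called *blocks*. A block of level $0$, or *leaf*, consists of $B+1$ pushes. It is its own *anchor*. A block $\beta$ of level $i\ge1$ is generated as follows.

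1. Run $B+2$ independent blocks of level $i-1$. These are its *children*, numbered $0,\dots,B+1$.
2. Draw $a(\beta)$ uniformly from $[B]$. The anchor of $\beta$ is the anchor of child $a(\beta)$.
3. Pop until all items of the anchor of child $a(\beta)+1$ are gone. These pops form the *cut* of $\beta$.

By induction, a block pops only its own items, and it leaves its anchor and its first leaf on the stack. These two leaves differ if the level is positive. A *gadget* is a block of level $D$. By (1), it has $n^{o(1)}$ operations.

An *offset word* $o\in\{-1,0,1\}^D$ selects a path $\beta_D,\dots,\beta_0$ in a gadget. Here $\beta_D$ is the gadget, and $\beta_{i-1}$ is child $a(\beta_i)+o_i$ of $\beta_i$. For $S\subseteq[J]$ we use the offsets
$$o_1=-1,\qquad o_{2j+1}=1\ \text{ and }\ o_{2j+2}=-1\ \text{ for } j\in S,$$
with all others zero. The resulting leaf $\beta_0$ is the *target* of $S$. The gadget itself does not depend on $S$.

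From the pattern, a step $t$ and a number $y$, the attacker can compute
$$Y(t,y)=\{\lfloor\log(t'-t)\rfloor : t<t'<t+2^y,\ \text{step } t' \text{ pushes a cell still on the stack at time } t+2^y\}.$$

**Lemma 4.** *A gadget leaves all items of the target on the stack. Moreover, fix a schedule and the operations preceding a gadget, and draw $(\sigma,S)$ as in Lemma 3, independently of the gadget. With probability $1-o(1)$ over the gadget and $(\sigma,S)$, there is a $y\in\{0,\dots,M\}$ with the following property. In any continuation in which all items have witnesses, $\sigma\in\mathcal L(Y(t,y))$ for every step $t$ of the target.*

*Proof (Sketch).* The logarithms of the durations along the path form a ruler. The cuts force $Y(t,y)$ to display $S$ on this ruler. The implementation cannot predict the indices $a(\beta)$, so the ruler is almost independent of $S$, and Lemma 3 applies. The full proof is in Appendix C. ∎

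### 5.4 Proof of Theorem 3

**The input.** Run a gadget $G_1$. Then perform the following *round* for $i=1,\dots,N$.

1. Draw a fresh pair $(\sigma_i,S_i)$ as in Lemma 3. Let $z_i$ be the target of $S_i$ in $G_i$. Pop all items above $z_i$.
2. Draw $b_i$ uniformly from $[B]$ and perform $b_i$ *trials*. A trial pops one item of $z_i$ and then runs a fresh gadget. After every trial except the last, pop what remains of its gadget.
3. Let $G_{i+1}$ be the gadget of the last trial.

Finally, pop all remaining items. Let $X$ encode this item sequence, and put $\sigma=\sigma_1\cdots\sigma_N$ and $\kappa=Nk$.

A round pushes $n^{o(1)}$ items, and $K\le sn^{o(1)}$. So we can take $N=n^{1-o(1)}/s$ and have $|X|\le n$ for all outcomes. For large $n$, we have $N\ge M$.

**Finding one target from the next.** Fix a schedule and all choices made before step 2 of round $i$. Sample all $B$ trial gadgets in advance, and let $w_b$ be the duration of trial $b$ when $b_i=B$. By causality, trial $b$ has this duration whenever $b\le b_i$. Call the round *linked* if
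$$w_1+\dots+w_{b_i-1}\ge2w_{b_i}.$$
By Lemma 2, this fails with probability at most $(2M+1)/B$.

Suppose that the round is linked and all items have witnesses. Let $t$ be any step of $G_{i+1}$, and choose $y'\in\{0,\dots,M\}$ with $w_{b_i}\le2^{y'}<2w_{b_i}$. Then $t-2^{y'}$ lies after the start of the first trial and before the start of the last one.

Consider the cells that are on the stack at time $t-2^{y'}$ but not at time $t$. Let $\mathrm{Back}(t,y')$ be the step that pushed the deepest of them. These cells include a witness of the item of $z_i$ popped in the last trial. They all lie above any witness of the bottom item of $z_i$, because $z_i$ has $B+1$ items and its bottom item is still present at time $t$. Both witnesses were pushed during $z_i$, and the deepest cell was pushed after the lower one and no later than the upper one. Hence
$$\mathrm{Back}(t,y')\text{ is a step of } z_i. \tag{2}$$

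**Describing the secret.** Call round $i$ *readable* if the event of Lemma 4 holds for $G_i$ and $(\sigma_i,S_i)$. Given all earlier choices, $G_i$ is a fresh gadget. So each round is readable with probability $1-o(1)$.

A *description* starts with a step $t_{N+1}$ of $G_{N+1}$, written in $M$ bits. For $i=N,\dots,1$, it then has two flags and two fields.

- If round $i$ is linked, the first field is $y'$, and we set $t_i=\mathrm{Back}(t_{i+1},y')$. Otherwise it is a step $t_i$ of $z_i$, written in $M$ bits.
- If round $i$ is readable, the second field is $y$ followed by the index of $\sigma_i$ in $\mathcal L(Y(t_i,y))$. Otherwise it is $\sigma_i$ itself.

If the run is correct and all items have witnesses, then by (2) and Lemma 4 this description and the pattern determine $\sigma$.

We give each kind of field a fixed length, so the total length depends only on which rounds are linked and readable. For every schedule, its expectation is at most
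$$M+N\Big(O(\Lambda)+M\cdot\frac{2M+1}{B}+o(k)\Big)=o(\kappa).$$
By Markov's inequality, there is a bound $\kappa'=o(\kappa)$, independent of the implementation, that the length exceeds with probability $o(1)$.

Let $\mathrm{List}(\rho)$ consist of all strings that can be decoded from $\rho$ and a description of at most $\kappa'$ bits. It has at most $2^{\kappa'+1}$ elements. There are fewer than $2^M$ items. So by Lemma 1, the probability that the run is correct and some item has no witness is at most $2^{-M}$. The theorem follows. ∎

*Remark 1.* Membership in $\mathrm{List}(\rho)$ can be tested in time polynomial in $T+n$. A shortest description of a given string is a shortest path through the pairs $(i,t_i)$, and $M$ and $2^k$ are both $n^{o(1)}$. The test in Corollary 1 is therefore efficient, and bounding the attacker's computing power does not avoid it.

## 6 Conclusions

We have determined, up to a factor $n^{o(1)}$, how much a branching recursive program must leak through its stack access pattern when it is implemented online, without a heap, and in quasi-polynomial time. Caching is essentially the best defence. Among flow programs, with polylogarithmic private memory, exactly the linear ones can be repaired efficiently. An efficient repair of any other flow program has to leave the model, for example by moving the stack into random-access memory [18].

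Two questions remain open. We have not classified the non-branching pushdown systems that are not flow programs. We also do not know where, between $T^*(n)$ and $n2^{O(n/s)}$, randomized implementations become able to hide the pattern.

## A Proof of Lemma 1

Fix $\omega$ and the payloads of all other items. We count the payloads $x$ of the given item for which the run is correct and the item has no witness.

Let $[a,b)$ be its push phase and $[c,d)$ its pop phase. The time $a$ and the stack at time $a$ do not depend on $x$. Neither does the part of the input that follows the item's push.

Choose a time $e\in[b,c]$ at which the stack height $h$ is minimal. Every cell on the stack at time $e$ was pushed before $b$ and is still there at time $c$. If such a cell is popped before $d$, it was pushed before $a$, since otherwise it would be a witness. So every such cell that is read during $[e,d)$ is found at the same height in the stack at time $a$.

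We can therefore replay the steps in $[e,d)$ from four values: $e$, $h$, the private state at time $e$, and the position in the input at time $e$. These steps output all the bits of $x$. The four values have at most $2^{s+3M}$ combinations, so the probability is at most $2^{s+3M-K}=2^{-2M}$. ∎

## B Proof of Lemma 3

**The code.** View $[J]$ as the leaves of a complete $R$-ary tree of depth $L+1$. A *window* is the set of slots below a node of depth less than $L$. Its *panes* are the sets below the $R$ children of that node. Each pane has at least $R$ slots.

Choose a depth uniformly from $\{0,\dots,L-1\}$, and then a uniform window $V$ at that depth. Split its panes into $k$ groups of $4m$ consecutive panes, one group for each bit of $\sigma$. Within each group, number the panes from $1$ and choose three of them:

- a uniform $p\in\{1,\dots,m\}$;
- an independent uniform $p'\in\{2m+1,\dots,3m\}$;
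- pane $p+2$ if the bit is $0$, and pane $p'-2$ if it is $1$.

Let $S$ contain one uniform slot from each chosen pane. Given $V$, each pane is chosen with probability at most $3/m$. The pane after a chosen pane lies in the same group and is not chosen.

**The list.** Given $Y$, the decoder takes as advice a number $y_1\in\{0,\dots,M\}$ and exponents $q_1,\dots,q_{3k-1}\in[\Lambda+1]$. It computes
$$y_{c+1}=\min\{y\in Y: y\ge y_c+2^{q_c}\}.$$
It splits these points into $k$ consecutive triples $(y,y',y'')$, and reads a triple as $0$ if $y'-y<y''-y'$ and as $1$ otherwise.

Let $\mathcal L(Y)$ contain the results for all advice in which the exponents are equal, apart from at most $k\ell^{-3/2}$ exceptions. Then
$$|\mathcal L(Y)|\le(M+1)(\Lambda+1)\big(3k(\Lambda+1)+1\big)^{k\ell^{-3/2}}=2^{O(k/\sqrt\ell)} .$$

**Three likely events.** Fix a ruler. Slot $j$ has *width* $d_j=r_j-r_{j-1}$, and the width of a set of slots is the sum of their widths. The total width is at most $M$.

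(a) *For every $j\in S$, the later slots of its pane have width at least $2d_j$.*

By Lemma 2, this fails with probability at most $3k(2\Lambda+1)/R=o(1)$.

(b) *In every group, panes $p,\dots,p+2$ together are narrower than panes $p+3,\dots,p'-1$ together. Also, panes $p'-2,\dots,p'$ together are narrower than panes $p+1,\dots,p'-3$ together.*

Fix $p'$, and let $w_p$ be the width of panes $p,\dots,p'-1$. The first condition fails only if $w_p\ge2w_{p+3}$. This happens for at most $\Lambda$ values of $p$ in each residue class modulo $3$. The second condition is symmetric. So (b) fails with probability at most $6k\Lambda/m=o(1)$.

For the third event, let $f(j)=\lfloor\log d_j\rfloor\in\{0,\dots,\Lambda\}$ and $\eta=\ell^{-2}$. Let $q$ be the largest integer such that at least an $\eta$ fraction of the slots of $V$ have $f\ge q$. Then less than an $\eta$ fraction have $f>q$. A pane is *sparse* if less than an $\eta/2$ fraction of its slots have $f\ge q$. A chosen slot $j$ is *regular* if $f(j)\le q$ and the next pane is not sparse.

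(c) *At most $k\ell^{-3/2}$ chosen slots are not regular.*

Let $j$ be uniform in $[J]$, and let $V_i$ be its ancestor at depth $i$. The chain rule gives
$$\sum_{i=0}^{L-1} I\big(f(j);V_{i+1}\mid V_i\big)\le\log(\Lambda+1)\le\ell+1 .$$
By the inequalities of Pinsker and Jensen, the distributions of $f$ on $V$ and on a uniform pane of $V$ have expected distance at most $\sqrt{(\ell+1)/L}$. For a sparse pane, this distance exceeds $\eta/2$. So the expected fraction of sparse panes is at most $(2/\eta)\sqrt{(\ell+1)/L}$, which is at most $\eta$ for large $\ell$.

The expected number of chosen slots that are not regular is therefore at most $(3/m)\cdot2\eta R=24\eta k$. By Markov's inequality, (c) fails with probability $O(\ell^{-1/2})$.

**Decoding.** Assume (a), (b) and (c). Let $S=\{j_1<\dots<j_{3k}\}$, let $Y$ display $S$, and let $y_c$ be the least point of $Y$ in slot $j_c$. The decoder moves from $y_c$ to $y_{c+1}$ whenever
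$$d_{j_c}<2^{q_c}\le r_{j_{c+1}-1}-r_{j_c}.$$
Indeed, $y_c+2^{q_c}$ then lies beyond slot $j_c$ and not beyond the left end of slot $j_{c+1}$.

By (a), the exponent $f(j_c)+1$ always satisfies these inequalities. If $j_c$ is regular, so does $q+1$, because the next pane has at least $\eta R/2\ge2$ slots of width at least $2^q$. By (c), some permitted advice thus produces exactly $y_1,\dots,y_{3k}$. By (b), every triple is then read correctly, and $\sigma\in\mathcal L(Y)$. ∎

## C Proof of Lemma 4

**Which items survive.** Let $S=\{j_1<\dots<j_{3k}\}$. Put $i_0=0$ and $i_c=2j_c+1$ for $c\ge1$. The offset is $-1$ at the levels $i_c+1$ for $c\ge0$, and $+1$ at the levels $i_c$ for $c\ge1$.

Let $\gamma_c$ be the sibling immediately after $\beta_{i_c}$. It is child $a(\beta_{i_c+1})$ of $\beta_{i_c+1}$. The blocks $\beta_0,\gamma_0,\gamma_1,\dots,\gamma_{3k}$ occur in this order. There are two kinds of cut on the path.

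- If $o_i\le0$, the cut of $\beta_i$ pops nothing from its children $0,\dots,a(\beta_i)$. These include $\beta_{i-1}$.
- For $c\ge1$, the cut of $\beta_{i_c}$ pops down to and including the anchor of $\beta_{i_c-1}$. This leaf is the anchor of $\gamma_{c-1}$, since the offsets strictly between levels $i_{c-1}+1$ and $i_c$ are zero.

It follows that the target survives the gadget. So does the first leaf of each $\gamma_c$ with $c\ge1$, as it precedes the anchor of $\gamma_c$.

**The ruler.** For a block $\beta$, let $\tau(\beta)$ be its duration without its cut, and let $\lambda(\beta)=\lfloor\log\tau(\beta)\rfloor\in\{0,\dots,M-1\}$. Write $\tau_i$ and $\lambda_i$ for the values at $\beta_i$. For $i\ge1$, let $e_i$ be the time at which the cut of $\beta_i$ starts.

Let $E$ be the event that, for every $i\in[D]$, the children of $\beta_i$ after $\beta_{i-1}$ together last at least twice as long as $\beta_{i-1}$. Whether a given block is $\beta_i$ depends only on $S$ and the indices of its proper ancestors. These are independent of all choices up to the end of that block. By causality, the block's own index is independent of the durations of its children. Lemma 2 and (1) give
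$$\Pr[\text{not }E]\le D(2M+1)/B=o(1).$$

On $E$, every step $t$ of the target satisfies
$$t+2\tau_{i-1}<e_i\le t+\tau_i\qquad(i\in[D]). \tag{3}$$
In particular, $\lambda_0<\dots<\lambda_D$. So $r_j=\lambda_{2j+2}$, for $0\le j\le J$, is a ruler. Its slot $j_c$ is $[\lambda_{i_c-1},\lambda_{i_c+1}]$.

**The set $Y$ displays $S$.** Assume $E$, and assume that all items have witnesses. Let $t$ be a step of the target, and put $y=\lambda_{D-1}+1$ and $e=t+2^y$. Since $\tau_{D-1}<2^y\le2\tau_{D-1}$, (3) gives $e_{D-1}<e<e_D$. Thus all the blocks $\beta_{i_c}$ and $\gamma_c$ end before $e$, and the gadget ends after $e$.

For $c\ge1$, let step $t'$ push a witness of an item in the first leaf of $\gamma_c$. This item survives the gadget, so the cell is on the stack at time $e$. Also $e_{i_c}<t'<e_{i_c+1}$, so (3) gives $\tau_{i_c-1}<t'-t<\tau_{i_c+1}$. Hence $Y(t,y)$ meets slot $j_c$.

Now let $1\le c<3k$, and suppose that a push step $t'$ satisfies
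$$\lambda_{i_c+1}<\lfloor\log(t'-t)\rfloor<\lambda_{i_{c+1}-1}.$$
Then $\tau_{i_c+1}<t'-t<\tau_{i_{c+1}-1}$, and (3) gives $e_{i_c+1}<t'<e_{i_{c+1}}$. Take a witness of an item in the anchor of $\gamma_c$. It is pushed before $t'$. It is popped during the cut of $\beta_{i_{c+1}}$, which is after $t'$ and before $e$. The cell pushed at $t'$ lies above it, and so is gone by time $e$. Hence $Y(t,y)$ has no point strictly between slots $j_c$ and $j_{c+1}$, and it displays $S$.

**The ruler is almost independent of $S$.** For a block $\beta$ of level $i$ and an offset word $o$ of length $i$, let $v^o(\beta)$ be the vector of $\lambda$-values along the path selected by $o$. Write $\mathbf 0$ for the zero word, and put $\delta=2\sqrt{\Lambda/B}+1/B$.

*Claim.* Given any operations preceding $\beta$, the distributions of $v^o(\beta)$ and $v^{\mathbf 0}(\beta)$ are at distance at most $i\delta$.

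We use induction on $i$, the case $i=0$ being trivial. Let $C_b$ denote the random choices within child $b$, and let $\lambda=\lambda(\beta)$. Put $I_b=I(\lambda;C_b\mid C_{<b})$. Since $\lambda$ takes at most $M$ values, $\sum_bI_b\le\Lambda$.

By Pinsker's inequality, the distribution of $(C_{<b},C_b,\lambda)$ is within $\sqrt{I_b}$ of the one in which $C_b$ and $\lambda$ are drawn independently given $C_{<b}$. Let $o'=o_1\cdots o_{i-1}$. By causality, $v^{o'}(\text{child }b)$ and $v^{\mathbf 0}(\text{child }b)$ are functions of $C_{\le b}$. Apply the induction hypothesis for each value of $C_{<b}$ in the conditionally independent distribution. This shows that the true distributions of
$$\big(v^{o'}(\text{child }b),\lambda\big)\quad\text{and}\quad\big(v^{\mathbf 0}(\text{child }b),\lambda\big)$$
are at distance at most $(i-1)\delta+2\sqrt{I_b}$.

By causality again, $a(\beta)$ is independent of all these pairs. Averaging over the $B$ values of $b=a(\beta)+o_i$ gives distance at most $(i-1)\delta+2\sqrt{\Lambda/B}$. Replacing $a(\beta)+o_i$ by $a(\beta)$ costs at most $1/B$. This proves the claim.

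**Conclusion.** Call a vector $(\lambda_0,\dots,\lambda_D)$ *bad* for $(\sigma,S)$ if $\lambda_2,\lambda_4,\dots,\lambda_{2J+2}$ is a ruler on which some $Y$ displays $S$ and has $\sigma\notin\mathcal L(Y)$. The gadget's vector $v^{\mathbf 0}$ is independent of $(\sigma,S)$. By Lemma 3, it is bad with probability $o(1)$.

Apply the claim for each value of $(\sigma,S)$. The vector on the path to the target is then bad with probability at most $o(1)+D\delta$, which is $o(1)$ by (1). If this vector is not bad and $E$ holds, the number $y$ above has the required property. ∎

## D Proof of Theorem 4

A deterministic implementation with leakage $0$ has the same pattern on all inputs. We use the items of Section 5.1 with $M=\lceil\log(T+n+2)\rceil$ and $K=s+5M$.

For $x\in\{0,1\}^M$, define an item sequence with $M$ rounds. Round $i$ pushes two items and, if $x_i=1$, pops both. After the last round, all remaining items are popped. The encodings have length $O(MK)$.

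Suppose that all of them have length at most $n$. Since $2^M\cdot2M\cdot2^{-2M}<1$, Lemma 1 gives one choice of the $2M$ payloads for which all items have witnesses in all $2^M$ runs. Let $e(x)$ be the time at which round $M$ ends in the run for $x$.

Let $x$ and $x'$ first differ at $i$, with $x_i=0$ and $x'_i=1$. By causality, the two push phases of round $i$ are the same in both runs. In the run for $x'$, a witness of the lower item is popped after both phases and before $e(x')$. In the run for $x$, a witness of the upper item is still on the stack at time $e(x)$. In the common pattern, the second cell lies above the first and must be popped earlier. Hence $e(x)<e(x')$.

We obtain $2^M$ distinct times below $T$, which is impossible. So some encoding is longer than $n$, and $M(s+5M)=\Omega(n)$. Thus $M=\Omega(\min\{n/s,\sqrt n\})$. Since $s\le n^{1-\varepsilon}$, this bound dominates $\log n$, and it holds for $\log T$ as well. ∎
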